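# Counting the worst-case regimes of the gradient method with fixed arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Daccache conjectured that the exact worst case of $N$ gradient steps with normalized sizes in $[0,2]$ is the maximum of $2^N$ simple functions, one for each way of calling every step small or big. We count the rational formulas, or *regimes*, that occur for $L$-smooth $\mu$-strongly convex functions, with $\kappa=\mu/L$.

For almost every schedule of positive steps, we determine the exact worst case once $\kappa$ is close enough to $1$, the threshold depending on the schedule. On $(0,2)^N$ our rule produces exactly $F_{2N-1}+N$ formulas, where $F_n$ is the $n$-th Fibonacci number. This sequence starts $2,4,8,17,39$, so for every $N\ge4$ the conjectured count fails when $\kappa$ is close enough to $1$. On $(0,2+\delta)^N$, for any fixed $\delta>0$, the rule produces $N^{(1+o(1))N}$ formulas.

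When the positive steps are unbounded, we also treat a fixed $\kappa$. For $N\ge3$ there are at least $F_{2N-5}$ regimes for every $\kappa\in[0,1)$, including the convex case. There are at least $C^N$ regimes for large $N$ as soon as $\kappa$ exceeds a threshold depending only on $C$. The convex case with all steps in $(0,2)$ is not settled here.

## Chapter 1. Introduction

Performance estimation [DT14, THG17] turns the worst case of a first-order method into the value of a semidefinite program. A solver gives this value for one choice of parameters at a time, and one then looks for a formula. We consider the gradient method

$$x_k=x_{k-1}-\frac{h_k}{L}\nabla f(x_{k-1}),\qquad k=1,\dots,N, \tag{GM}$$

and its worst-case objective accuracy

$$W_N(h,\kappa)=\sup\frac{2\,(f(x_N)-f(x_*))}{L\|x_0-x_*\|^2}.$$

The supremum is over all dimensions $d$, all $f$ in the class $\mathcal F_{\mu,L}(\mathbb R^d)$ of $L$-smooth $\mu$-strongly convex functions, all minimizers $x_*$ and all $x_0\ne x_*$. Throughout, $\kappa=\mu/L\in[0,1)$.

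For a constant step in $(0,2)$, two formulas suffice. This was conjectured in [DT14, THG17] and proved by Kim [Kim24]. For variable steps, Daccache [Dac19] found four formulas numerically when $N=2$, and seven out of an expected eight when $N=3$ and $\kappa=0$. He conjectured that $2^N$ formulas describe $W_N$ on $[0,2]^N$ [Dac19, Conjectures 4.5 and 4.6]. Eloi [Elo22] identified functions attaining the bounds conjectured for two and three steps.

Exact values are also known for recursively composed schedules [GSW25, ZJ24, ZJ26]. Univariate functions whose curvature switches between $\mu$ and $L$ already appear in [THG17, Alt18], and our worst cases are of this kind. Recent lower bounds for arbitrary schedules [MC26, YL26] are again indexed by subsets of the steps, but do not aim at the exact value.

The number $2^N$ comes from the idea that a regime is a choice made for each step. We ask what the regimes are indexed by, and how many there are. We know of no earlier count. For well-conditioned functions, we find that the choice is made for each *gap between neighbouring iterates on a line*. Neighbours in space can be far apart in time, and this creates more than $2^N$ formulas.

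The work has three parts.

- Chapters 2 and 3 attach a rational formula to each arrangement of the iterates on a line with a choice of curvatures.
- Chapter 4 states which formulas are exact and counts them.
- Chapter 5 proves exactness, over functions of any dimension.

## Chapter 2. Convex interpolation along an ordering

We normalize $L=1$, $x_*=0$, $f(x_*)=0$, and put $\varepsilon=1-\kappa\in(0,1]$. The functions under study are then exactly

$$f(x)=\tfrac12\|x\|^2-\varepsilon\varphi(x),\qquad \varphi\in\mathcal F_{0,1},\quad\varphi(0)=0,\quad\nabla\varphi(0)=0. \tag{2.1}$$

We use the standard inequality [Nes04, Theorem 2.1.5]

$$\varphi(x')\ge\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\tfrac12\|\nabla\varphi(x')-\nabla\varphi(x)\|^2. \tag{2.2}$$

**Definition 2.1.** An *ordering* places the indices $0,\dots,N$ at distinct nonzero positions of a line, recording only their sides and their relative order. The origin has index $*$.

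We write $j\succeq k$ when $j$ is on the side of $k$ and at least as far from the origin. We denote by $k^-$ the neighbour of $k$ towards the origin, which may be $*$. The interval between $k^-$ and $k$ is *gap $k$*. We set $\chi_k=1$ if $N\succeq k$, and $\chi_k=0$ otherwise.

An ordering selects some of the inequalities (2.2). They hold whether or not the points are collinear.

**Lemma 2.1.** *Take any ordering, any $\varphi$ as in (2.1) and any $x_0,\dots,x_N\in\mathbb R^d$. Put $y_k=\nabla\varphi(x_k)$, $y_*=0$ and $u_k=y_k-y_{k^-}$. Then*

$$\langle u_k,\;x_k-x_{k^-}-u_k\rangle\ge0\quad\text{for all }k, \tag{2.3}$$

$$2\varphi(x_N)\ge\sum_k\chi_k\big(2\langle u_k,x_N-x_k\rangle+\|u_k\|^2\big). \tag{2.4}$$

*Proof.* Adding the two inequalities (2.2) between $x_k$ and $x_{k^-}$ gives (2.3). For (2.4), sum

$$\varphi(x_k)-\varphi(x_{k^-})\ge\langle y_{k^-},x_k-x_{k^-}\rangle+\tfrac12\|u_k\|^2$$

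over $k\preceq N$, substitute $y_{k^-}=\sum_{j\prec k}u_j$, and exchange the sums. □

**Lemma 2.2.** *Let real numbers $x_0,\dots,x_N$ be arranged according to the ordering, and let each $u_k$ lie between $0$ and $x_k-x_{k^-}$. Then some univariate $\varphi$ as in (2.1) satisfies $\varphi'(x_k)=\sum_{j\preceq k}u_j$ for all $k$, with equality in (2.4).*

*Proof.* In gap $k$, take $\varphi''=1$ on the outer part of length $|u_k|$. Take $\varphi''=0$ everywhere else. Every inequality summed in the previous proof is then an equality. □

## Chapter 3. Performance estimation problem

### 3.1 Regimes

**Definition 3.1.** Fix $\kappa$ and a connected open set $\Omega$ of schedules. A *regime* on $\Omega$ is a rational function of $h$ that equals $W_N(\cdot,\kappa)$ on a nonempty open subset of $\Omega$.

Suppose that $W_N=\max(b_1,\dots,b_K)$ on $\Omega$, each $b_i$ being rational or real-analytic. Every regime then agrees with some $b_i$ on an open set. By the identity theorem, different regimes need different $b_i$. Hence $K$ is at least the number of regimes. We read the conjectures of [Dac19] in this sense, as statements about the exact worst case and about simple functions (see [Dac19, Assumption 4.1]).

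### 3.2 The formula of a pattern

Fix an ordering. By (2.1), the method reads

$$x_{k+1}=(1-h_{k+1})x_k+\varepsilon h_{k+1}y_k,\qquad y_k=\sum_{j\preceq k}u_j. \tag{3.1}$$

Each $x_k$ is therefore a linear form in $(x_0,u_0,\dots,u_N)$. By (2.4),

$$2f(x_N)\le\Psi:=\|x_N\|^2-\varepsilon\sum_k\chi_k\big(2\langle u_k,x_N-x_k\rangle+\|u_k\|^2\big). \tag{3.2}$$

**Definition 3.2.** A *pattern* $P$ is an ordering together with a type for each gap. For scalar variables, the types impose the following constraints.

| Type of gap $k$ | Constraint | Curvature of $f$ in the gap |
|---|---|---|
| $L$ | $u_k=0$ | $1$ |
| $\mu$ | $u_k=x_k-x_{k^-}$ | $\kappa$ |
| mixed (allowed only if $\chi_k=1$) | none | $1$, then $\kappa$ |

The *formula* $b_P$ is the critical value of $\Psi$ under these constraints and $x_0=1$.

The Lagrange system of this problem is linear, with coefficients polynomial in $(h,\varepsilon)$. It is nonsingular at $h=0$, where $x_0=\dots=x_N=1$ and $\Psi=1-\varepsilon\sum\chi_ku_k^2$. So for each $\varepsilon\in(0,1]$, $b_P$ is a rational function of $h$ with no pole at $0$. We will tell formulas apart by expanding them there.

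**Lemma 3.1.** *Suppose that no gap of type $\mu$ touches the origin and that only gap $N$ may be mixed. Put*

$$T_k=h_1+\dots+h_k,\qquad H_k=\sum_{j\succeq k,\ j<N}h_{j+1},\qquad U_k=T_{k^-}-T_k.$$

*Then $b_P=\prod_k(1-h_k)^2+\varepsilon q_P+O(\|h\|^3)$, where*

$$q_P=\sum_{k\text{ of type }\mu}\Big[2U_kH_k+\chi_k\big(2U_k(T_N-T_k)-U_k^2\big)\Big]+\mathbf 1_{\{N\text{ mixed}\}}H_N^2. \tag{3.3}$$

*Proof.* The critical point is analytic near $h=0$, and all $u_k$ vanish at $h=0$. By (3.1),

$$x_k=1-T_k+O(\|h\|^2),\qquad x_N=\prod_k(1-h_k)+\varepsilon\sum_kH_ku_k+O(\|h\|^3).$$

Thus $u_k=U_k+O(\|h\|^2)$ for a gap of type $\mu$. If gap $N$ is mixed, stationarity gives $u_N=H_N+O(\|h\|^2)$. Substituting in (3.2) gives the result. □

## Chapter 4. Identification of the regimes

### 4.1 The pattern of a schedule

On the function $x^2/2$, started at $1$, the iterates are $p_k=\prod_{j\le k}(1-h_j)$. Assume that they are distinct and nonzero, so that they define an ordering. With $p_*=0$, put

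$$d_k=p_k-p_{k^-},\qquad a_j=\frac1{p_{j+1}}-\frac1{p_j},\qquad A_k=\sum_{j\succeq k,\ j<N}a_j,$$

$$\boxed{\,r_k=\frac{p_N^2A_k-\chi_k(p_N-p_k)}{d_k}\,} \tag{4.1}$$

The number $r_k$ is unchanged when all the $p_j$ are multiplied by a nonzero constant.

**Definition 4.1.** The pattern $P(h)$ has this ordering. Gap $k$ has type $L$ if $r_k<0$, type $\mu$ if $r_k>\chi_k$, and is mixed if $0<r_k<\chi_k$. If $N$ is the outermost index on its side, then $r_N=0$ and gap $N$ is declared mixed. A schedule $h\in(0,\infty)^N$ is *regular* if its $p_k$ are distinct and nonzero and every gap receives a type.

When $N$ is outermost, $u_N$ does not affect the iterates and enters $\Psi$ only through $-\varepsilon u_N^2$. The critical point then has $u_N=0$.

Regular schedules form an open set on which $P(h)$ is locally constant. This set has full measure. Indeed, fix an ordering and regard $p_0,\dots,p_N$ as independent variables. If the sum $A_k$ is nonempty with least index $j$, the monomial $p_N^2/p_j$ cannot cancel in $d_kr_k$ or in $d_k(r_k-1)$. The sum is empty only when $k=N$ is outermost.

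**Theorem 4.1.** *For every compact set $\mathcal K$ of regular schedules there is $\kappa_0<1$ such that*

$$W_N(h,\kappa)=b_{P(h)}(h)\qquad\text{for all }h\in\mathcal K,\ \kappa\in(\kappa_0,1).$$

*The worst case is attained by a univariate function with curvatures $\mu$ and $L$.*

The proof is in Section 5.2. There are finitely many patterns for a given $N$. So, for $\kappa$ close enough to $1$, all the formulas $b_{P(h)}$ with $h\in\Omega$ regular are regimes on $\Omega$. If $\Omega$ is bounded, they give $W_N$ outside a set whose measure tends to zero as $\kappa\to1$.

### 4.2 Steps smaller than two

We use the convention $F_0=0$, $F_1=1$.

**Theorem 4.2.** *The regular schedules in $(0,2)^N$ produce exactly $F_{2N-1}+N$ distinct formulas. In particular, for each $N\ge4$ and all $\kappa$ close enough to $1$, there are more than $2^N$ regimes on $(0,2)^N$.*

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
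|---|---|---|---|---|---|---|
| $2^N$ | 2 | 4 | 8 | 16 | 32 | 64 |
| $F_{2N-1}+N$ | 2 | 4 | 8 | 17 | 39 | 95 |

*Proof.* **Step 1: the patterns.** The numbers $s_k=1/|p_k|$ increase. Hence $j\succeq k$ means that $j\le k$ and that both are on the same side. Also $\chi_k=0$ for $k<N$.

The sign of $r_k$ is that of $V_k=\operatorname{sign}(p_k)A_k$. An index $j\succeq k$ with $j<N$ contributes to $V_k$ the amount

$$s_{j+1}-s_j\ \text{ if }h_{j+1}<1,\qquad -(s_{j+1}+s_j)\ \text{ if }h_{j+1}>1.$$

We label step $k+1$ by

- $B$ if $h_{k+1}>1$,
- $S$ if $h_{k+1}<1$ and $V_k>0$,
- $Q$ if $h_{k+1}<1$ and $V_k<0$.

The indices $j<k$ contribute at most $s_k-s_0$ in total, so a letter $B$ forces $V_k<0$. Thus gap $k<N$ has type $\mu$ for a letter $S$, in which case $k^-=k+1$, and has type $L$ otherwise.

The same bound gives $r_N=V_N/s_N<1$. If the last letter is $S$, then $V_N=V_{N-1}>0$ and gap $N$ is mixed. Otherwise either $V_N<0$ or $N$ is alone on its side, and $u_N=0$ in both cases. So the word determines the pattern.

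Before the second $B$, a step smaller than one sees only positive contributions. Along consecutive steps smaller than one, $V_k$ increases. The word is therefore *admissible*: it has no $Q$ before its second $B$, and no factor $SQ$.

Conversely, every admissible word occurs. Choose the steps in order: close enough to $0$ for $Q$, close enough to $1$ from below for $S$, and equal to $3/2$ for $B$.

**Step 2: the formulas.** Let the last $S$ be in position $m$, with $m=0$ if there is none. If $m<N$, then $y_k=0$ for all $k\ge m$. So the formula depends only on the first $m$ letters.

Conversely, these letters can be read from (3.3), which here is

$$q_P=2\sum_{k\text{ of type }\mu}h_{k+1}H_k+\mathbf 1_{\{m=N\}}H_N^2.$$

The monomial $h_N^2$ occurs exactly when $m=N$. In that case $h_{j+1}h_N$ occurs exactly when $j$ is on the side of $N$. This determines $H_N^2$, which we subtract.

In what remains, the squares give the positions of the letters $S$. The monomials $h_{j+1}h_m$ tell which indices $j<m$ are on the side of $m-1$, and hence give the positions of the letters $B$. The other letters are $Q$.

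**Step 3: the count.** Words in $S,B,Q$ without a factor $SQ$ have generating function $1/(1-3z+z^2)=\sum_mF_{2m+2}z^m$. Split the admissible words ending in $S$ according to whether they contain zero, one, or at least two letters $B$. Their generating function is

$$\frac z{1-z}+\frac{z^2}{(1-z)^2}+\frac{z^2}{(1-z)^2}\cdot\frac z{1-3z+z^2}=\frac z{1-z}+\frac{z^2}{1-3z+z^2}.$$

There are thus $1+F_{2m-2}$ such words of length $m\ge1$. The number of formulas is

$$1+\sum_{m=1}^N(1+F_{2m-2})=F_{2N-1}+N.$$

This exceeds $2^N$ for $N\ge4$, and Theorem 4.1 gives the last assertion. □

**Example 4.1.** Suppose that the only $S$ is the last letter. Then $y_j=y_{N-1}$ for all $j<N$ on the side of $N$, and $y_j=0$ on the other side. So $x_{N-1}=p_{N-1}-\varepsilon c\,y_{N-1}$, where

$$c=-p_{N-1}\sum_{j\succeq N,\ j<N-1}a_j.$$

Maximizing $x_N^2-\varepsilon u_N^2$ in the one remaining variable gives

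$$b_P=\frac{p_{N-1}^2\,(1-\kappa h_N)^2}{\big(1+\varepsilon(1+c)h_N\big)^2-\varepsilon\big((1+c)h_N-c\big)^2}. \tag{4.2}$$

For $N=1$ we have $c=0$, and (4.2) is the known small-step formula.

For the word $BBS$, obtained at $h=(\frac32,\frac32,\frac12)$, we have $c=h_1(h_2-1)$. This is the label for which [Dac19] found no formula in the convex case. We claim that (4.2) is exact only for $\kappa$ near $1$.

For $N=4$ the seventeenth formula belongs to $BBQS$, obtained at $h=(\frac32,\frac32,\frac15,\frac12)$. It has $c=h_1(h_2-1)(1-h_3)-h_3$, whereas $BBBS$ has $c=h_2(h_3-1)$. The two patterns have the same gap types and differ only in the ordering.

### 4.3 Steps slightly larger than two

Steps larger than two let the iterates move away from the minimizer, and many more orderings become possible.

**Theorem 4.3.** *Fix $\delta>0$. As $N\to\infty$, the regular schedules in $(0,2+\delta)^N$ produce $N^{(1+o(1))N}$ distinct formulas. For each $N$, all of them are regimes when $\kappa$ is close enough to $1$.*

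*Proof.* There are at most $(N+2)!\,3^{N+1}$ patterns, which gives the upper bound. The last assertion follows from Theorem 4.1. For the lower bound we may assume $\delta\le1$. We prescribe the $p_k$ up to a common factor and set $h_k=1-p_k/p_{k-1}$.

**Step 1: the construction.** Put $\eta=\delta/3$ and $M=2N+3$. Let $m=O(\log N)$ be the least positive even integer with $(M+2)^{1/m}\le1+\eta$. A *climb* with parameter $s$ is a list of $m$ points with alternating signs and absolute values $s^{-1},s^{-(m-1)/m},\dots,s^{-1/m}$.

Let $K=\lfloor N/\log^2N\rfloor$ and choose $K$ disjoint intervals $[\alpha,\beta]\subset(1,1+\eta)$ with $\alpha<\beta$. Their complement in $(1,1+\eta)$ consists of $K+1$ *slots*. For each interval, first with $\sigma=1$ and then with $\sigma=-1$, list the following points:

1. the *upper marker* $\sigma\beta$;
2. a climb starting on side $\sigma$, with $s\in(M,M+1)$;
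3. the *lower marker* $\sigma\alpha$;
4. a climb starting on side $-\sigma$, with $s\in(M+1,M+2)$.

Continue with $n=N-4K(m+1)$ *ordinary* points, changing side each time. The absolute value of each ordinary point lies in a slot of our choice. End, after one more change of side, with $|p_N|=1+\eta$. Choose the parameters so that all points are distinct.

Every step changes side except those leaving an upper marker, for which $p_{k+1}/p_k\in(0,1)$. All ratios have absolute value at most $(1+\eta)^2<1+\delta$. So $h\in(0,2+\delta)^N$.

**Step 2: the pattern.** The signed weight $\operatorname{sign}(p_j)a_j$ lies in

- $(M-1,M+1)$ for an upper marker,
- $(-M-3,-M-1)$ for a lower marker,
- $(-2,0)$ for an ordinary point,
- $(-\infty,0)$ for a point of a climb.

The two markers of a pair are neighbours, and their total signed weight lies in $(-4,0)$.

If $k$ is an upper marker, the indices $j<N$ beyond it are ordinary points and complete pairs. Hence $\operatorname{sign}(p_k)A_k>M-1-2N=2$, and (4.1) gives $r_k>(2-\eta)/\eta>1$. For every other $k<N$, the signed sum consists of complete pairs and negative terms, so $r_k<0$.

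The schedule is therefore regular. The gaps of type $\mu$ are those between paired markers, $N$ is outermost, and all other gaps have type $L$.

**Step 3: the formulas.** Write (3.3) in the variables $T_1,\dots,T_N$, using

$$H_k=\sum_{i\succeq k,\ i<N}(T_{i+1}-T_i),\qquad H_N=0.$$

Let $j$ be ordinary and let $k$ be an upper marker on the same side. Only the term $2U_kH_k$ contributes to the monomial $T_jT_{k^-}$. Since $j-1$ is on the other side, its coefficient is $-2$ if $j\succeq k$, and $0$ otherwise.

The formula thus determines the slot of every ordinary point. We obtain $(K+1)^n=N^{(1-o(1))N}$ distinct formulas. □

### 4.4 A fixed condition number

So far the threshold on $\kappa$ depends on $N$. Long steps remove this dependence.

**Theorem 4.4.** *On $(0,\infty)^N$ the following hold.*

*(a) For every $\kappa\in[0,1)$ and $N\ge3$, there are at least $F_{2N-5}$ regimes. This exceeds $2^N$ for $N\ge12$.*

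*(b) For every $C>1$ there are $\kappa_C<1$ and $N_C$ such that there are at least $C^N$ regimes whenever $\kappa\in(\kappa_C,1)$ and $N\ge N_C$.*

The two parts are proved in Sections 5.3 and 5.4.

## Chapter 5. Proofs of exactness

We must show that no function, in any dimension, does worse than the univariate function of the pattern. Each proof builds a dual certificate in a limiting case and then perturbs it. The persistence of such certificates is a known principle for semidefinite relaxations, see [CAPT22]. We prove the version we need.

### 5.1 Certificates

Take a schedule whose $p_k$ are distinct and nonzero, and a pattern with its ordering. We use the scalar variables $v=(x,t_0,\dots,t_N)$, where $x=x_0$ and $t_k=u_k/d_k$. Since $a_j=h_{j+1}/p_{j+1}$, equation (3.1) gives

$$\xi_k:=\frac{x_k}{p_k}=x+\varepsilon\sum_e\Big(d_e\sum_{j\succeq e,\ j<k}a_j\Big)t_e. \tag{5.1}$$

Put

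$$D_k=\frac{x_k-x_{k^-}}{d_k},\qquad C_k=t_k(D_k-t_k),\qquad\Phi=\frac{\Psi}{p_N^2},\qquad\gamma_k=\frac{d_k^2}{p_N^2}.$$

Inequality (2.3) is the vector version of $C_k\ge0$. At $x=1$, $t=0$ we have $x_k=p_k$, and

$$\frac{\partial\Phi}{\partial t_k}(1,0)=2\varepsilon\gamma_kr_k. \tag{5.2}$$

Call a gap *pure* if its type is $L$ or $\mu$, and put $\omega_k=t_k$ or $\omega_k=D_k-t_k$ respectively. In both cases $C_k=\omega_k(D_k-\omega_k)$. The next definition and lemma apply to any linear forms $D_k$ and any quadratic form $\Phi$, with given types.

**Definition 5.1.** The system $(D,\Phi)$ is *certified* if the following hold.

1. The forms $x$ and $\omega_k$ ($k$ pure) are linearly independent.
2. There are a point $\bar v$ with $x=1$, all $\omega_k=0$ and all $D_k>0$, a number $\tau$, and numbers $\lambda_k>0$, such that
$$\mathcal L=\tau x^2-\Phi-\sum_{k\text{ pure}}\lambda_kC_k$$
has zero gradient at $\bar v$.
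3. The form $\mathcal L$ is positive definite on $\{x=0\}$.

In this case $\mathcal L$ is positive semidefinite with kernel $\mathbb R\bar v$, and $\tau=\Phi(\bar v)$.

**Lemma 5.1.** *A certified system remains certified under small changes of its coefficients, and $\bar v$ varies continuously.*

*Proof.* On $\{x=0,\ \omega=0\}$ the form $\Phi=-\mathcal L$ is negative definite. This property and condition 1 persist under small changes. They make the Lagrange system of $\Phi$ on $\{x=1,\ \omega=0\}$ nonsingular. Its solution, given by

$$\nabla\Phi(\bar v)=2\tau\nabla x-\sum_k\nu_k\nabla\omega_k,$$

therefore varies continuously. Since $\nabla C_k(\bar v)=D_k(\bar v)\nabla\omega_k$, the choice $\lambda_k=\nu_k/D_k(\bar v)$ gives $\nabla\mathcal L(\bar v)=0$. The remaining requirements are open conditions. □

**Proposition 5.2.** *If the system of $(h,\kappa,P)$ is certified, and $0\le t_k\le D_k$ at $\bar v$ for every mixed gap, then $W_N(h,\kappa)=b_P(h)$.*

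*Proof.* The Lagrange system is nonsingular, so $b_P(h)=p_N^2\tau$.

A positive semidefinite form stays nonnegative when its variables are replaced by vectors and its products by inner products. By (2.3) and (3.2), every $f$ in every dimension satisfies

$$2f(x_N)\le p_N^2\Phi\le p_N^2\tau\|x_0\|^2.$$

At $\bar v$ all $D_k$ are positive, so the real numbers $x_k$ are arranged according to the ordering. Lemma 2.2 gives a function with these iterates and with $2f(x_N)=p_N^2\tau$. □

### 5.2 Well-conditioned functions

*Proof of Theorem 4.1.* Fix a regular schedule. The coefficients of the forms $D_k$ and $G=(\Phi-x^2)/\varepsilon$ are continuous in $(h,\varepsilon)$ near this schedule, including at $\varepsilon=0$. There, (5.1) and (3.2) give

$$D_k=x,\qquad G=\sum_k\gamma_k\,(2r_kxt_k-\chi_kt_k^2).$$

The gaps are now independent. Dropping the index $k$, we have the following identities.

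$$\begin{aligned}
&\text{Type }L\ (r<0):&&2rxt-\chi t^2+2|r|\,t(x-t)=-(\chi-2r)\,t^2,\\
&\text{Type }\mu\ (r>\chi):&&2rxt-\chi t^2+2(r-\chi)\,t(x-t)=(2r-\chi)\big(x^2-(x-t)^2\big),\\
&\text{Mixed }(\chi=1):&&2rxt-t^2=r^2x^2-(t-rx)^2.
\end{aligned}\tag{5.3}$$

Multiplying by $\gamma_k$ and summing shows that $(D,G)$ is certified at $\varepsilon=0$. The point $\bar v$ has $t_k=0$, $1$ or $r_k$ according to the type.

By Lemma 5.1, $(D,G)$ is certified for all nearby schedules and all small $\varepsilon>0$. So is $(D,\Phi)$, because $\Phi=x^2+\varepsilon G$.

For a mixed gap with $0<r_k<1$, continuity gives $0<t_k<D_k$ at $\bar v$. If $N$ is outermost, then $t_N=0$ exactly. Proposition 5.2 applies, and a finite covering of $\mathcal K$ gives $\kappa_0$. □

### 5.3 Any condition number

*Proof of Theorem 4.4(a).* Fix $\varepsilon\in(0,1]$. Consider the words of length $N$ in $S,B,Q$ that start with $S$, end with $BB$, and have no factor $SQ$. By the generating function in Section 4.2, their number is $F_{2N-2}-2F_{2N-4}=F_{2N-5}$.

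Given such a word and a small $\theta>0$, let step $k+1$ be

$$h_{k+1}=1+\frac1\theta\ \text{ for }B,\qquad h_{k+1}=\theta^2\beta_k\ \text{ otherwise},$$

with $\beta_k=2$ for $S$ and $\beta_k=1/(2N)$ for $Q$. All estimates below are for $\theta\to0$, with the word and $\varepsilon$ fixed.

A *visit* is a maximal run of consecutive indices on the same side. Within a visit, $|p_k|$ decreases by a relative amount $O(\theta^2)$. From one visit to the next it is multiplied by $1/\theta$.

Call gap $k$ *short* if step $k+1$ is $S$ or $Q$, so that $k^-=k+1$ and $d_k=\theta^2\beta_kp_k$. The other gaps are *long*. They are $k_1<\dots<k_n$ and $N$, the last indices of the visits. Give type $\mu$ to the gaps of the letters $S$, the mixed type to gap $N$, and type $L$ to all others.

**Step 1: the numbers $r_k$.** For a long gap $k<N$ we have $p_ka_k=-(1+\theta)$, and this term dominates in (4.1). So

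$$\gamma_kr_k\to-1. \tag{5.4}$$

For a short gap $k$, let $\Sigma_k$ be the sum of the $\beta_j$ over the indices $j\le k$ of its visit. These indices contribute $\theta^2(\Sigma_k+o(1))$ to

$$p_k\Big(A_k-\chi_k\frac{p_N-p_k}{p_N^2}\Big).$$

Because the word ends with $BB$, there is a next visit on the same side. It contributes $-\theta^2(1+o(1))$, through its last weight $a_j$, or through the $\chi_k$ term if it is the visit $\{N\}$. Everything else is $O(\theta^4)$. Therefore

$$\gamma_kr_k=\theta^4\beta_k\big(\Sigma_k-1+o(1)\big). \tag{5.5}$$

Since there is no factor $SQ$, we have $\Sigma_k\le\frac12$ for $Q$ and $\Sigma_k\ge2$ for $S$.

**Step 2: sizes of the coefficients.** For a short gap $e$ we have $|d_e|\sum_{j\succeq e,\,j<N}|a_j|=O(\theta^4)$, and also $d_e/p_N=O(\theta^4)$.

By (5.1), the forms $\xi_k$, $x_k/p_N$, $u_k/p_N$, and $D_k$ for long $k$, have bounded coefficients. Their coefficients on the short variables are $O(\theta^4)$. Consequently, in $\Phi$, a monomial containing one short variable has coefficient $O(\theta^4)$. A monomial of degree two in the short variables has coefficient $O(\theta^8)$.

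For a short gap, $D_k=\xi_k-\varepsilon y_k/p_k$. Its coefficients are bounded, and those on the short variables are $O(\theta^2)$.

It follows that $(x,t_N,\omega)$ is a system of coordinates, and that the change of coordinates and its inverse are bounded. It leaves $x$ and the long variables unchanged. Its block on the short variables is a diagonal matrix of signs plus $O(\theta^2)$. This gives condition 1 of Definition 5.1, and the coefficient estimates above remain valid in the new coordinates.

Finally, put $Y_i=t_{k_i}$ and $X_i=x-\varepsilon(Y_1+\dots+Y_{i-1})$. By (5.1),

$$D_{k_i}\to X_i,\qquad\Phi\to X_{n+1}^2-\varepsilon t_N^2. \tag{5.6}$$

**Step 3: the multipliers.** Let $\bar v$ be given by $x=1$, $t_N=0$, $\omega=0$. Its long variables vanish, its short variables are bounded, and all $D_k(\bar v)$ tend to $1$. Define

$$\tau=\Phi(\bar v),\qquad\lambda_k=-\frac1{D_k(\bar v)}\frac{\partial\Phi}{\partial\omega_k}(\bar v).$$

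Since $N$ is outermost, $t_N$ enters $\mathcal L$ only through its square. So $\nabla\mathcal L(\bar v)=0$.

By Step 2, $\partial\Phi/\partial t_k$ at $\bar v$ differs from (5.2) by $O(\theta^4)$ for long $k$ and by $O(\theta^8)$ for short $k$. With (5.4) and (5.5) we get

$$\lambda_{k_i}\to2\varepsilon,\qquad\lambda_k=\theta^4\big(2\varepsilon\beta_k|\Sigma_k-1|+o(1)\big)\ \text{ for short }k.$$

All multipliers are positive for small $\theta$, which gives condition 2.

**Step 4: positivity.** Set $x=0$, so that $X_1=0$. By (5.6) and the identity $X_{i+1}^2-X_i^2=-2\varepsilon X_iY_i+\varepsilon^2Y_i^2$, the long part of $\mathcal L$ tends to

$$-X_{n+1}^2+\varepsilon t_N^2-2\varepsilon\sum_iY_i(X_i-Y_i)=\varepsilon t_N^2+\varepsilon(2-\varepsilon)\sum_iY_i^2.$$

Let $E$ be the matrix of this positive definite form, and let $E'=\operatorname{diag}(2\varepsilon\beta_k|\Sigma_k-1|)$. By Steps 2 and 3, the matrix of $\mathcal L$ in the long and short coordinates is

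$$\begin{pmatrix}E+o(1)&O(\theta^4)\\O(\theta^4)&\theta^4(E'+o(1))\end{pmatrix}.$$

The Schur complement of the long block is $\theta^4(E'+o(1))$, so condition 3 holds for small $\theta$. By Lemma 5.1 and Proposition 5.2, $W_N=b_P$ on a neighbourhood of the schedule.

**Step 5: the formulas are distinct.** In (3.3) we have $U_k=h_{k+1}$ and $H_N=0$. The coefficient of $h_{k+1}^2$ is $2+\chi_k$ if step $k+1$ is $S$, and $0$ otherwise. This determines the gaps of type $\mu$ and their sides relative to index $0$. It also determines the $\chi$ terms of (3.3), which we subtract.

The first visit ends at the least index whose gap is not of type $\mu$. A later index $j<N$ whose gap is not of type $\mu$ is on the side of $0$ exactly when $h_1h_{j+1}$ occurs in the remaining polynomial. So the formula determines all sides, and with them the word.

Lastly, $F_{19}=4181>2^{12}$ and $F_{j+2}\ge2F_j$, which gives the comparison with $2^N$. □

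### 5.4 Concatenation

*Proof of Theorem 4.4(b).* Choose $\ell$ so large that the construction of Section 4.3, with $N=\ell$ and $\delta=1$, has at least $(2C)^\ell$ choices of slots. For each choice, call the list $p_0,\dots,p_{\ell-1}$ a *block*.

**Step 1: one block.** Define $\xi_k$ and $D_k$ for a block as in Section 5.1, with last weight $a_{\ell-1}=-1/p_{\ell-1}$ and with objective $\Phi=\xi_\ell^2$. This describes a block followed by an infinitely long step.

At $\varepsilon=0$ we have $D_k=x$ and $(\Phi-x^2)/\varepsilon=2\sum_kd_kA_k\,xt_k$. The sign estimates of Section 4.3 still hold. Thus $d_kA_k>0$ for upper markers, and $d_kA_k<0$ for all other indices.

By (5.3) with $\chi=0$, and by Lemma 5.1, the block is certified for small $\varepsilon>0$, with no mixed gap and with $\xi_\ell(\bar v)>0$. The same holds for the *trivial block* made of one point, whose gap has type $L$. There are finitely many blocks, so one threshold $\kappa_C$ serves for all of them. Fix $\kappa\in(\kappa_C,1)$.

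**Step 2: many blocks.** Take any $\lfloor N/\ell\rfloor$ blocks, and add trivial blocks to reach $N$ points. Follow each block by the step $1+1/\theta$, rescaling the next block to start at the point reached. The last such step leads to $p_N$.

For small $\theta$, each block lies farther from the origin than all earlier blocks, and $N$ is outermost. Keep the types of the blocks and let gap $N$ be mixed.

The ratio of a point in one block to a point in a later block tends to zero with $\theta$. By (5.1), the coefficients of the whole system therefore converge. In the limit, block $i$ has the system of Step 1 with an input $x^{(i)}$ in place of $x$. Here $x^{(1)}=x$, and $x^{(i+1)}$ is the last form $\xi$ of block $i$. If there are $I$ blocks, the limiting objective is $(x^{(I+1)})^2-\varepsilon t_N^2$.

Let $\tau_i>0$ and $\mathcal L_i$ come from the certificate of block $i$, and put

$$\mathcal L=\varepsilon t_N^2+\sum_{i=1}^I\Big(\prod_{j>i}\tau_j\Big)\mathcal L_i.$$

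The squares of the intermediate inputs cancel. So $\mathcal L$ has the form required in Definition 5.1, with $\tau=\prod_i\tau_i$.

This form is positive semidefinite. It vanishes at the point where $x=1$, $t_N=0$, and the variables of each block equal its input times its own $\bar v$. All inputs and all $D_k$ are positive there. This gives condition 2.

If $x=0$ and $\mathcal L=0$, then $t_N=0$ and the variables of the first block vanish. Hence $x^{(2)}=0$, and inductively all variables vanish. This is condition 3. The same induction shows that $x=0$ and $\omega=0$ leave only $t_N$ free, which is condition 1.

The limiting system is thus certified. By Lemma 5.1 and Proposition 5.2, the formula of the concatenated pattern is a regime.

**Step 3: the count.** Step 3 of Section 4.3 applies without change and recovers the slot of every ordinary point in every block. We obtain at least $(2C)^{\ell\lfloor N/\ell\rfloor}$ regimes, which is at least $C^N$ for large $N$. □

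## Chapter 6. Conclusion

### 6.1 Research outcomes

**Worst-case bounds.** For a regular schedule and $\kappa$ close enough to $1$, the $N+1$ numbers (4.1) determine the exact worst case and a function attaining it.

**Number of regimes.** On $(0,2)^N$ this rule gives $F_{2N-1}+N$ formulas. The count agrees with $2^N$ for the three values of $N$ examined in detail in [Dac19], and for no larger one. Allowing steps slightly above two changes the growth from exponential to $N^{(1+o(1))N}$. With unbounded steps and $N\ge12$, there are more than $2^N$ regimes for every $\kappa\in[0,1)$.

**Proofs.** Every upper bound above uses at most $2N+2$ interpolation inequalities. They link points that are neighbours in space, whatever their distance in time.

### 6.2 Further research

We have not treated $\kappa=0$ on $(0,2)^N$, which is the setting of [Dac19, Conjecture 4.5]. Our exact counts concern the formulas of regular schedules, and further regimes may occupy the thin regions around non-regular schedules. We have not estimated the thresholds on $\kappa$. We also do not know whether the number of regimes is superexponential in $N$ for one fixed $\kappa$.
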